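\documentclass[11pt]{article}
\usepackage[scale=0.75]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}
\usepackage{enumerate}

\numberwithin{equation}{section}
\swapnumbers

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Identifying a fully coupled stochastic reaction--diffusion system\\ from one of its two species}
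\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stationary reaction--diffusion systems on the circle, driven by independent additive space-time white noises. One species is observed on an arbitrarily short arc. The others are hidden and may react to it. Under growth and moment conditions, the law of the observations determines the conditional law of the unobserved reaction field on the arc, for any number of hidden species. For a single noisy hidden species whose effect on the observed one has non-vanishing derivative, we deduce complete nonparametric identifiability: both $C^1$ reaction terms, the hidden diffusivity and the hidden noise level are determined up to an affine change of the hidden variable. No analyticity or genericity is needed. Without the spatial variable, the statement fails already for Ornstein--Uhlenbeck processes. Finally, for Lipschitz systems started at zero with bounded moments, the mean self-activation of the observed species can be estimated from observations on the whole circle without a model for the hidden species. The minimax rate is $T^{-2/5}$.
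\end{abstract}

\section{Introduction}\label{sec:intro}

Our object is the reaction--diffusion system
\begin{subequations}\label{eq:system}
\begin{align}
 dX_t&=\bigl(\Delta X_t+f(X_t,Y_t)\bigr)dt+dW^X_t,\\
 dY^j_t&=\bigl(D_j\Delta Y^j_t+g_j(X_t,Y_t)\bigr)dt+\sigma_j\,dW^{Y,j}_t,\qquad j=1,\dots,m,
\end{align}
\end{subequations}
on the circle $\T=\R/\mathbb Z$, with independent cylindrical Brownian motions, diffusivities $D_j>0$ and noise levels $\sigma_j\ge0$. Only $X$ is observed. The reaction terms $f$ and $g=(g_j)$ and the constants $D_j,\sigma_j$ are unknown. The guiding example is an activator $X$ on a cell membrane together with one inhibitor $Y$ that cannot be measured, as in \citet{ABJR}. We ask whether the activator alone determines the mechanism that produced it.

\citet{GG} analyse the linear system without spatial variable,
\begin{equation}\label{eq:OU}
 dX_t=(aX_t+\vartheta Y_t)dt+dW_t^X,\qquad dY_t=(bX_t+cY_t)dt+dW^Y_t .
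\end{equation}
They prove that the maximum likelihood estimator of $\vartheta$ is efficient when $a,b,c$ are known, and they point to nonlinear and spatially extended activator--inhibitor models as the intended applications. Some prior knowledge is indispensable in \eqref{eq:OU}. The stationary spectral density of $X$ is proportional to
\[
 \frac{\omega^2+c^2+\vartheta^2}{|(i\omega-a)(i\omega-c)-b\vartheta|^2},
\]
so it involves only $a+c$, $ac-b\vartheta$ and $c^2+\vartheta^2$. For instance, the stable systems
\begin{equation}\label{eq:example}
 (a,\vartheta,b,c)=(1,-4,1,-3)\qquad\text{and}\qquad(a,\vartheta,b,c)=(-5,4,-4,3)
\end{equation}
give the same stationary law of $X$. The observed coordinate is the activator in the first and the inhibitor in the second. This is an instance of the non-uniqueness of stochastic realisations \citep{LP}.

For a single stochastic partial differential equation (SPDE), inference on the diffusivity and the reaction term is well developed, see \citet{HR,AR,GR,HT}. For activator--inhibitor models, \citet{ABJR} and \citet{PFABS} estimate the diffusivity of the observed species. Identifiability of linear reaction--diffusion systems is studied by \citet{BTFB} for partially observed deterministic equations, where space is found to help, and by \citet{Schlicke} for the second-order statistics of a snapshot. \citet{ZCZ} fit partially observed nonlinear systems numerically. In discrete time, nonparametric identification of hidden Markov dynamics is known for additive observation noise without feedback \citep{GLL}, and under restrictions on the feedback combined with injectivity of certain integral operators \citep{HS}. None of these results identifies the nonlinear kinetics of a hidden species in \eqref{eq:system}.

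We show that the spatial variable removes the ambiguity \eqref{eq:example}, and that it does so for nonlinear systems. Let the system be stationary, let the growth and moment conditions of Assumption~\ref{ass} hold, and observe $X$ on any arc. Theorem~\ref{thm:field} states that the law of the observations determines the joint law of the observed past and the field $f(X_t,Y_t)$ on the arc, whatever the number of hidden species. Our main result, Theorem~\ref{thm:ident}, concerns $m=1$ and $\sigma>0$. If $\partial_yf\neq0$, except possibly at finitely many levels of $x$, then $f$, $g$, $D$ and $\sigma$ are determined up to the unavoidable substitution $y\mapsto\alpha y+\beta$. Within this class there are no exceptional systems. Linear, additive and FitzHugh--Nagumo kinetics are included.

The key idea is that an exponential reweighting of the observed paths imitates an instantaneous displacement of $X$, to which the hidden species have no time to react. The resulting weight is nonlinear in the size of the displacement, which is why it cannot separate $f$ from its derivatives in \eqref{eq:OU}. In a continuum we can fix the size and vary the \emph{proportion of points} that are displaced. The exponent is linear in this proportion, and we obtain a Laplace functional.

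We also quantify the price of an unknown hidden mechanism for one central quantity, the space-time average of $\partial_xf(X,Y)$. Its sign tells whether the observed species activates itself on average. Theorem~\ref{thm:rate} gives the minimax rate $T^{-2/5}$ over Lipschitz systems with bounded moments and arbitrarily many hidden species, started at zero and observed on $[0,T]\times\T$.

Section~\ref{sec:prelim} fixes the setting and collects the tools. Section~\ref{sec:main} states and proves the three theorems, and Section~\ref{sec:persp} lists what remains open. The auxiliary results are proved in Appendix~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setting}

Points of $\T$ are denoted by $z$ and values of $(X,Y)$ by $(x,y)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and we put
\[
 U_t\coloneqq(X_t,Y_t),\qquad F_t\coloneqq f(U_t),\qquad S_t\coloneqq e^{t\Delta}.
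\]
Solutions are mild solutions \citep{DZ14} with continuous paths in $C(\T;\R^{1+m})$. They are adapted to a filtration $(\cF_t)$ for which the noises are independent cylindrical Brownian motions, normalised to vanish at time $0$. The constant $C$ may change from line to line.

\begin{assumption}\label{ass}
The functions $f$ and $g$ are $C^1$ with gradients of polynomial growth. For some $C,p<\infty$ and all $x,y,j$,
\[
 \sgn(x)f(x,y)\vee\sgn(y_j)g_j(x,y)\le C(1+|x|+|y|),\qquad |f(x,y)|\le C(1+|x|)^p(1+|y|).
\]
The process $(U_t)_{t\in\R}$ is a stationary solution with $\E\exp(c_0\|U_0\|_\infty)<\infty$ for some $c_0>0$.
\end{assumption}

We fix a closed arc $J\subset\T$ with non-empty interior $J^\circ$. The choice $J=\T$ is allowed. The observation is $X^J=(X_t|_J)_{t\in\R}$. Its part up to time $t$ is denoted by $X^J_{\le t}$ and generates the $\sigma$-field $\cX_t$. For $\psi\in C_c^\infty(J^\circ)$ and $t\geq 0$, the residual
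\begin{equation}\label{eq:xi}
 \xi_t(\psi)\coloneqq\langle X_t-X_0,\psi\rangle-\int_0^t\langle X_s,\Delta\psi\rangle ds
 =\int_0^t\langle F_s,\psi\rangle ds+W^X_t(\psi)
\end{equation}
is $\cX_t$-measurable.

\subsection{Regularity and support}

The first lemma is deterministic.

\begin{lemma}\label{lem:apriori}
Let $f,g$ be as in Assumption~\ref{ass} and let $\tau\le1$. Suppose that a continuous field $U$ solves the mild form of \eqref{eq:system} on $[0,\tau]$, with the stochastic convolution replaced by a continuous field $Z$ with $Z_0=0$. Then
\[
 \sup_{s\le\tau}\|U_s\|_\infty\le C\Bigl(1+\|U_0\|_\infty+\sup_{s\le\tau}\|Z_s\|_\infty\Bigr),
\]
where $C$ depends only on $f$, $g$ and $m$.
\end{lemma}

The next two lemmas record standard facts; for spatial variations compare \citet{PT}. Let $\delta_hu(z)\coloneqq u(z+h)-u(z)$, where $h$ runs through the sequence $2^{-n}$, and let
\[
 \Gamma\coloneqq\tfrac12\operatorname{diag}\bigl(1,\sigma_1^2/D_1,\dots,\sigma_m^2/D_m\bigr).
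\]

\begin{lemma}\label{lem:qv}
Grant Assumption~\ref{ass} and fix $t$. The variables $h^{-1}\|\delta_hU_t\|^2$ are bounded in $L^q(\Prob)$ for every $q<\infty$. Almost surely,
\[
 \frac1h\int_\T\psi\;\delta_h[\varphi_1(U_t)]\;\delta_h[\varphi_2(U_t)]\,dz\longrightarrow
 \int_\T\psi\,\bigl(\nabla\varphi_1^\top\Gamma\,\nabla\varphi_2\bigr)(U_t)\,dz
\]
simultaneously for all $\psi\in C(\T)$ and all $\varphi_1,\varphi_2$ that are $C^1$ near $U_t(\operatorname{supp}\psi)$.
\end{lemma}

\begin{lemma}\label{lem:support}
Grant Assumption~\ref{ass} with $m=1$ and $\sigma>0$. Then the law of $U_t$ is equivalent to a Gaussian law with full support in $C(\T;\R^2)$. In particular, $X_t(z)$ has no atoms.
\end{lemma}

\begin{remark}\label{rem:ass}~
\begin{enumerate}[(i)]
\item Taking the diffusivity and noise level of $X$ equal to one is a normalisation. Both can be read off from the temporal quadratic variation of $\langle X_t,\psi\rangle$ and the spatial quadratic variation of $X_t$, and then removed by rescaling $t$ and $X$.
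\item For $m=1$, a stationary solution with the required moment exists if, in addition to the growth conditions,
\[
 \sgn(x)f\le C-\alpha_1|x|+\beta_1|y|,\qquad \sgn(y)g\le C-\alpha_2|y|+\beta_2|x|
\]
for positive constants with $\alpha_1\alpha_2>\beta_1\beta_2$. Indeed, keeping these linear terms in the proof of Lemma~\ref{lem:apriori} shows that a weighted supremum norm contracts over each unit time interval, up to an error with Gaussian tails. The Krylov--Bogoliubov argument then applies. This covers the FitzHugh--Nagumo kinetics $f=x-x^3+\vartheta y$, $g=bx+cy$ with $c<0$.
\end{enumerate}
\end{remark}

\subsection{Exponential tilting}

In the following formula, the left-hand side depends only on the law of $X^J$, while the right-hand side involves the hidden state.

\begin{proposition}\label{prop:tilt}
Grant Assumption~\ref{ass}. For each $R<\infty$ there is $\varepsilon_R\in(0,1]$ with the following property. Let $G$ be bounded, $\cX_0$-measurable and zero outside $\{\sup_J|X_0|\le R\}$. Let $\psi\in C_c^\infty(J^\circ)$ satisfy $0\le\psi\le\varepsilon_R$, and put $\Omega_\tau\coloneqq\{\sup_{[0,\tau]\times J}|X|\le R+2\}$. Then
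\begin{equation}\label{eq:tilt}
 \lim_{\tau\downarrow0}\E\Bigl[G\,\mathbf 1_{\Omega_\tau}\exp\Bigl(\frac{\xi_\tau(\psi)}{\tau}-\frac{\|\psi\|^2}{2\tau}\Bigr)\Bigr]
 =\E\Bigl[G\exp\Bigl(\int_J\int_0^{\psi(z)}f\bigl(X_0(z)+x,Y_0(z)\bigr)\,dx\,dz\Bigr)\Bigr].
\end{equation}
The integrand on the right has an integrable bound that is uniform over all measurable $\psi$ with $0\le\psi\le\varepsilon_R$.
\end{proposition}

\section{Main Results}\label{sec:main}

We begin with a statement in which the number of hidden species is arbitrary and unknown.

\begin{theorem}\label{thm:field}
Suppose that two systems \eqref{eq:system}, possibly with different $m$, satisfy Assumption~\ref{ass} and give the same law of $X^J$. Then they give the same joint law of
\[
 \bigl(X^J_{\le0},\ f(X_0,Y_0)|_J,\ \partial_xf(X_0,Y_0)|_J\bigr).
\]
\end{theorem}

With one hidden species, the entire system can be recovered.

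\begin{theorem}\label{thm:ident}
Let $(f,g,D,\sigma)$ and $(\tilde f,\tilde g,\tilde D,\tilde\sigma)$ be two systems with $m=1$ and $\sigma,\tilde\sigma>0$ that satisfy Assumption~\ref{ass}. Suppose that, for some finite set $N\subset\R$,
\begin{equation}\label{eq:mono}
 \partial_yf(x,y)\neq0\qquad\text{for all }x\notin N\text{ and }y\in\R .
\end{equation}
If both systems give the same law of $X^J$, then there are $\alpha\neq0$ and $\beta\in\R$ such that
\[
 \tilde D=D,\qquad|\alpha|\tilde\sigma=\sigma,\qquad
 \tilde f(x,y)=f(x,\alpha y+\beta),\qquad\alpha\,\tilde g(x,y)=g(x,\alpha y+\beta)
\]
for all $(x,y)\in\R^2$.
\end{theorem}

\begin{remark}~
\begin{enumerate}[(i)]
\item The conclusion says that $(\tilde X,\alpha\tilde Y+\beta)$ solves the first system. It cannot be improved, because the unit and origin of the hidden variable have no effect on $X$. Condition \eqref{eq:mono} is required of only one of the two systems. Some such condition is necessary, since nothing can be learned about $g$ if $f$ does not depend on $y$.
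\item The hidden diffusivity is determined exactly. So are $\partial_xf$, $\partial_yg$ and the loop gain $\partial_yf\,\partial_xg$ at corresponding states. The observations therefore decide whether feedback is present, which species is the activator, and whether Turing's instability conditions hold.
\item A single path suffices. The proof of Lemma~\ref{lem:support} shows that the transition probabilities of $U$ at time one are mutually equivalent. Hence $U$ is ergodic by Doob's theorem \citep[Theorem 4.2.1]{DZ96}, and almost every path $(X_t|_J)_{t\ge0}$ determines the law of $X^J$.
\end{enumerate}
\end{remark}

We turn to estimation from $X$ on $[0,T]\times\T$. The target is the mean self-activation
\[
 a_T\coloneqq\frac1T\int_0^T\int_\T\partial_xf\bigl(U_t(z)\bigr)\,dz\,dt,
\]
which equals $a$ when $f=ax+\vartheta y$. Assumption~\ref{ass} is now replaced by membership in the class $\mathcal C(L)$ of all systems \eqref{eq:system} with $U_0=0$ and any $m\geq1$ such that
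\begin{enumerate}[(a)]
\item $g_j(x,y)=-\Lambda_jy_j+g^0_j(x,y)$ with arbitrary degradation rates $\Lambda_j\ge0$;
\item $f$ and $g^0=(g^0_j)$ are $C^1$ and $L$-Lipschitz for the Euclidean norms;
\item $\sum_j\sigma_j^2(1+D_j^{-1/2})\le L$ and $\sup_{t\ge0}\E\bigl[\|f(U_t)\|^4+\|g^0(U_t)\|^4\bigr]\le L$.
\end{enumerate}
No mixing condition is imposed.

Let $(e_k)_{k\in\mathbb Z}$ be the real trigonometric basis, with $-\Delta e_k=\lambda_ke_k$ and $\lambda_k=4\pi^2k^2$. Put $\tau\coloneqq T^{-2/5}$ and define, for $s\in[0,2\tau]$,
\[
 u_k(s)\coloneqq\begin{cases}-e^{-\lambda_k(\tau-s)},&s<\tau,\\ e^{-\lambda_k(2\tau-s)},&s\ge\tau,\end{cases}
 \qquad q_k(s)\coloneqq\int_0^se^{-\lambda_k(s-r)}u_k(r)\,dr .
\]
With the known constants $v\coloneqq\sum_k\int_0^{2\tau}u_k^2\,ds$ and $\kappa\coloneqq2\sum_k\int_0^{2\tau}u_kq_k\,ds$, the estimator is
\[
 \hat a_T\coloneqq\frac1{\kappa(T-2\tau)}\int_0^{T-2\tau}\Bigl(\bigl\|X_{t+2\tau}-(1+S_\tau)X_{t+\tau}+S_\tau X_t\bigr\|^2-v\Bigr)dt .
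\]

\begin{theorem}\label{thm:rate}
There are absolute constants $L_0,T_0$ such that, for $L\ge L_0$ and $T\ge T_0$,
\[
 c_L\,T^{-4/5}\le\inf_{\hat a}\sup_{\mathcal C(L)}\E\bigl[(\hat a-a_T)^2\bigr]
 \le\sup_{\mathcal C(L)}\E\bigl[(\hat a_T-a_T)^2\bigr]\le C_L\,T^{-4/5}.
\]
The infimum is over all estimators based on $(X_t)_{t\le T}$, and $c_L,C_L\in(0,\infty)$ depend only on $L$. The lower bound holds already for linear systems with $m=1$ and $D=\sigma=1$.
\end{theorem}

\begin{remark}
The least favourable systems are the periodic version of the linear SPDE of \citet[Section~4]{GG}, with $a,b,c$ unknown and $c$ of order $-T^{2/5}$. An inhibitor that degrades this quickly is almost indistinguishable from a change in the self-activation.
\end{remark}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
Call a quantity \emph{determined} if it has the same value in both systems. Fix $R$ and a functional $G\ge0$ of $X^J_{\le0}$ as in Proposition~\ref{prop:tilt}. Take $\varepsilon>0$ below the constants $\varepsilon_R$ of both systems, and define the continuous field
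\[
 A_\varepsilon(z)\coloneqq\int_0^\varepsilon f\bigl(X_0(z)+x,Y_0(z)\bigr)\,dx,\qquad z\in J .
\]
The right-hand side of \eqref{eq:tilt} is determined for all $\psi\in C_c^\infty(J^\circ)$ with $0\le\psi\le\varepsilon$. Let $K\subset J$ be a finite union of intervals and let $\psi\to\varepsilon\mathbf 1_K$ almost everywhere. By dominated convergence, $\E[G\exp(\int_KA_\varepsilon\,dz)]$ is determined.

Now let $\rho\colon J\to[0,1]$ be continuous. Divide $J$ into $n$ equal intervals $I$, and let $K_n$ consist of one subinterval of length $\int_I\rho\,dz$ from each of them. Since $A_\varepsilon$ is continuous, $\int_{K_n}A_\varepsilon\,dz\to\int_J\rho A_\varepsilon\,dz$. Dominated convergence shows that
\[
 \E\Bigl[G\exp\Bigl(\int_J\rho A_\varepsilon\,dz\Bigr)\Bigr]
\]
is finite and determined.

Take $\rho=\sum_{i\le n}t_i\rho_i$ with continuous $\rho_i\ge0$ and small $t_i>0$. The Laplace transform of $(\int_J\rho_iA_\varepsilon\,dz)_{i\le n}$ under the finite measure $G\cdot\Prob$ is then finite and determined on a non-empty open set. Hence the law of this vector is determined. Such functionals generate the Borel $\sigma$-field of $C(J)$, so the law of $A_\varepsilon$ under $G\cdot\Prob$ is determined. As $\varepsilon\to0$, we have $A_\varepsilon/\varepsilon\to F_0|_J$ uniformly. Since $G$ and $R$ are arbitrary, the law of $(X^J_{\le0},F_0|_J)$ is determined.

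Finally, for $\psi\in C_c^\infty(J^\circ)$, Lemma~\ref{lem:qv} gives almost surely
\[
 \int\psi\,\partial_xf(U_0)\,dz=\lim_{h\to0}\frac2h\int\psi\,\delta_hF_0\,\delta_hX_0\,dz .
\]
Thus $\partial_xf(U_0)|_J$ is the same measurable function of $(X_0,F_0)|_J$ in both systems.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
After multiplying the hidden variables by positive constants, we may assume $\sigma^2=D$ and $\tilde\sigma^2=\tilde D$. Then $\Gamma=\frac12\operatorname{Id}$ in both systems.

\medskip\noindent\emph{Step 1: the function $f$.}
By Theorem~\ref{thm:field}, $(X^J_{\le0},F_0|_J)$ has the same law in both systems. Gluing along this common marginal yields one probability space carrying $X^J_{\le0}$, $Y_0|_J$ and $\tilde Y_0|_J$. On it, each hidden field has its original joint law with $X^J_{\le0}$, and
\begin{equation}\label{eq:glue}
 f(X_0,Y_0)=\tilde f(X_0,\tilde Y_0)\qquad\text{on }J .
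\end{equation}
By \eqref{eq:mono} and the implicit function theorem, the set
\[
 O\coloneqq\bigl\{(x,y):x\notin N,\ \tilde f(x,y)\in f(x,\R)\bigr\}
\]
is open, and the equation $f(x,\Psi(x,y))=\tilde f(x,y)$ defines a $C^1$ function $\Psi$ on $O$. At every $z\in J$ with $X_0(z)\notin N$, \eqref{eq:glue} gives
\begin{equation}\label{eq:Psi}
 (X_0,\tilde Y_0)(z)\in O,\qquad Y_0(z)=\Psi\bigl(X_0(z),\tilde Y_0(z)\bigr).
\end{equation}
By Lemma~\ref{lem:support}, such $z$ are almost surely dense in $J$, and $O$ is dense in $\R^2$.

Apply Lemma~\ref{lem:qv} to both pairs $(X_0,Y_0)$ and $(X_0,\tilde Y_0)$, with $\psi$ supported in the open set $\{z\in J^\circ:X_0(z)\notin N\}$. Comparing the two expressions for the covariation of $X_0$ and $Y_0$ gives $\partial_x\Psi=0$ at the points $(X_0,\tilde Y_0)(z)$. Comparing those for the quadratic variation of $Y_0$ gives $|\nabla\Psi|=1$ there. By full support and continuity, $\partial_x\Psi=0$ and $|\partial_y\Psi|=1$ throughout $O$. So $\Psi$ is locally of the form $\pm y+\beta$. We show that the sign and the constant are global.

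Let $I$ be a component of $\R\setminus N$, and take two discs in $O\cap(I\times\R)$. With positive probability the curve $(X_0,\tilde Y_0)|_J$ stays in $I\times\R$ and visits both discs. By \eqref{eq:Psi} this curve lies in $O$. Hence $O\cap(I\times\R)$ is connected, and $\Psi$ coincides there with one affine map $\Psi_I(y)$.

Next let $I,I'$ be components with a common endpoint $x_*$, and fix $y_*\in\R$. With positive probability the curve stays in a prescribed small disc around $(x_*,y_*)$ and $X_0$ takes values on both sides of $x_*$. The closures of $\{X_0<x_*\}$ and $\{X_0>x_*\}$ then cover the connected set $J$, so they intersect. At a common point, continuity gives $\Psi_I(\tilde Y_0)=Y_0=\Psi_{I'}(\tilde Y_0)$. Thus $\Psi_I$ and $\Psi_{I'}$ agree on a dense set, and hence everywhere.

Consequently $\tilde f(x,y)=f(x,\pm y+\beta)$ on $\R^2$ and $Y_0=\pm\tilde Y_0+\beta$ on $J$, with a fixed sign and a fixed $\beta$. We make this substitution in the second system. It preserves polynomial growth and moments, which are all that we use from Assumption~\ref{ass} below, besides stationarity and Lemmas~\ref{lem:qv} and~\ref{lem:support} for the first system. We have now arranged that $\tilde f=f$ and that
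\begin{equation}\label{eq:samelaw}
 (X^J_{\le t},Y_t|_J)\text{ has the same law in both systems, for every }t .
\end{equation}
It remains to prove $\tilde D=D$ and $\tilde g=g$. This does not follow at once, since \eqref{eq:samelaw} involves the hidden field at only one time.

\medskip\noindent\emph{Step 2: eliminating the second-order part of the generator.}
Let $\Phi(\eta)=\varphi(\langle\eta,\psi_1\rangle,\dots,\langle\eta,\psi_n\rangle)$, where $\psi_i\in C_c^\infty(J^\circ)$ and $\varphi$ is $C^2$ with derivatives of polynomial growth. Put $\mathcal O\Phi(\eta)\coloneqq\langle\eta,\Delta\nabla\Phi(\eta)\rangle+\frac12\operatorname{tr}\nabla^2\Phi(\eta)$. For $G\in L^2(\cX_0)$ and $t>0$, It\^o's formula and $\sigma^2=D$ give
\[
 \E\bigl[G(\Phi(Y_t)-\Phi(Y_0))\bigr]=\int_0^t\E\Bigl[G\bigl(D\,\mathcal O\Phi(Y_r)+\langle g(U_r),\nabla\Phi(Y_r)\rangle\bigr)\Bigr]dr .
\]
The second system satisfies the same identity with $(\tilde D,\tilde g)$. By \eqref{eq:samelaw}, each expectation in it may be evaluated in the first system. Multiply the second identity by $D$ and the first by $\tilde D$, and subtract. With $w\coloneqq D\tilde g-\tilde Dg$ we obtain
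\begin{equation}\label{eq:star}
 (D-\tilde D)\,\E\bigl[G(\Phi(Y_t)-\Phi(Y_0))\bigr]=\int_0^t\E\bigl[G\langle w(U_r),\nabla\Phi(Y_r)\rangle\bigr]dr .
\end{equation}
From here on we work in the first system only.

\medskip\noindent\emph{Step 3: $w$ does not depend on $y$.}
Let $\psi\in C_c^\infty(J^\circ)$, and let $\chi\colon\R\to\R$ be smooth with $\chi'$ of compact support. For small $h$ define on $L^2(J)$
\[
 \Phi_h(\eta)\coloneqq\frac1h\int\psi\,\bigl(\delta_h[\chi(\eta)]\bigr)^2dz,\qquad
 \Phi_0(\eta)\coloneqq\frac12\int\psi\,\chi'(\eta)^2dz .
\]
Each of these functionals is bounded and has a bounded continuous gradient. Let $\Pi_n$ be the projection onto the first $n$ elements of an orthonormal basis of $L^2(J)$ contained in $C_c^\infty(J^\circ)$. Applying \eqref{eq:star} to the compositions with $\Pi_n$ and letting $n\to\infty$ shows that \eqref{eq:star} holds for $\Phi_h$ and $\Phi_0$.

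By Lemma~\ref{lem:qv}, as $h\to0$ we have $\Phi_h(Y_r)\to\Phi_0(Y_r)$ and
\begin{align*}
 \langle w(U_r),\nabla\Phi_h(Y_r)\rangle&=\frac2h\int\psi\;\delta_h[\chi(Y_r)]\;\delta_h[\chi'(Y_r)w(U_r)]\,dz\\
 &\longrightarrow\langle w(U_r),\nabla\Phi_0(Y_r)\rangle+\int\psi\,\chi'(Y_r)^2\,\partial_yw(U_r)\,dz .
\end{align*}
Both sequences are bounded by a polynomial in $\|U_r\|_\infty$ times $h^{-1}\|\delta_hU_r\|^2$. They therefore converge in $L^2(\Prob)$, uniformly in $r$ by stationarity. Subtracting \eqref{eq:star} for $\Phi_0$ from the limit of \eqref{eq:star} for $\Phi_h$ leaves
\[
 \int_0^t\E\Bigl[G\int\psi\,\chi'(Y_r)^2\,\partial_yw(U_r)\,dz\Bigr]dr=0 .
\]
Divide by $t$ and let $t\to0$. Then let $\psi$ approach the Dirac mass at some $z\in J^\circ$, and choose $G=\phi(X_0(z))$ with $\phi\in C_c(\R)$. This gives
\[
 \E\bigl[\phi(X_0(z))\,\chi'(Y_0(z))^2\,\partial_yw(U_0(z))\bigr]=0 .
\]
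If $\partial_yw$ had a strict sign on some rectangle, we could choose $\phi\ge0$ and $\chi'$ supported on its sides and contradict Lemma~\ref{lem:support}. Hence $w(x,y)=w(x)$.

\medskip\noindent\emph{Step 4: the diffusivity.}
Suppose that $D\neq\tilde D$. Fix $0\ne\psi\in C_c^\infty(J^\circ)$ and consider the stationary processes
\[
 y_t\coloneqq\langle Y_t,\psi\rangle,\qquad \hat y_t\coloneqq\E[y_t\mid\cX_t],\qquad w_t\coloneqq\langle w(X_t),\psi\rangle .
\]
By Step 3, $w_t$ is $\cX_t$-measurable. Identity \eqref{eq:star} with $\Phi=\langle\cdot,\psi\rangle^2$ and $G=1$ gives $\E[y_0w_0]=0$, and hence $\E[\hat y_0w_0]=0$. Now use stationarity and \eqref{eq:star} with $\Phi=\langle\cdot,\psi\rangle$ and $G=\hat y_0$. As $t\downarrow0$,
\begin{equation}\label{eq:smallo}
 \E\bigl[(\hat y_t-\hat y_0)^2\bigr]=-2\,\E\bigl[\hat y_0(y_t-y_0)\bigr]=-\frac2{D-\tilde D}\int_0^t\E[\hat y_0w_r]\,dr=o(t).
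\end{equation}
Thus the filter receives no information from new observations. We show that this is only possible if it is already exact.

Let $G$ be bounded and $\cX_0$-measurable, and let $\psi'\in C_c^\infty(J^\circ)$. Since $G\xi_t(\psi')$ is $\cX_t$-measurable, it is orthogonal to $y_t-\hat y_t$. Therefore
\[
 \E\bigl[G(y_0-\hat y_0)\xi_t(\psi')\bigr]=\E\bigl[G(\hat y_t-\hat y_0)\xi_t(\psi')\bigr]-\E\bigl[G(y_t-y_0)\xi_t(\psi')\bigr].
\]
The first term on the right is $o(t)$ by \eqref{eq:smallo} and $\E[\xi_t(\psi')^2]=O(t)$. The second is $O(t^{3/2})$, because the martingale parts of $y_t-y_0$ and $\xi_t(\psi')$ are independent of each other and of $\cF_0$. By \eqref{eq:xi}, the left-hand side equals $t\,\E[G(y_0-\hat y_0)\langle F_0,\psi'\rangle]+o(t)$. Hence
\[
 \operatorname{Cov}\bigl(\langle Y_0,\psi\rangle,\langle F_0,\psi'\rangle\bigm|\cX_0\bigr)=0\qquad\text{for all }\psi,\psi'\in C_c^\infty(J^\circ).
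\]
Let both test functions approach the Dirac mass at $z\in J^\circ$, and put $M\coloneqq\E[Y_0(z)\mid\cX_0]$. We find
\[
 \E\Bigl[\bigl(Y_0(z)-M\bigr)\bigl(f(X_0(z),Y_0(z))-f(X_0(z),M)\bigr)\Bigm|\cX_0\Bigr]=0 .
\]
Almost surely $X_0(z)\notin N$, so $f(X_0(z),\cdot)$ is strictly monotone, in a direction that is $\cX_0$-measurable. It follows that $Y_0(z)=M$ almost surely. Thus $Y_0|_J$ is $\cX_0$-measurable, and $y_t=\hat y_t$ by stationarity. But $\E[(y_t-y_0)^2]=\sigma^2\|\psi\|^2t+o(t)$, which contradicts \eqref{eq:smallo}. Therefore $D=\tilde D$.

\medskip\noindent\emph{Step 5: the function $g$.}
The left-hand side of \eqref{eq:star} now vanishes. Take $\Phi=\langle\cdot,\psi\rangle$ and $G=\langle w(X_0),\psi\rangle$, divide by $t$ and let $t\to0$. This gives $\langle w(X_0),\psi\rangle=0$ almost surely for every $\psi\in C_c^\infty(J^\circ)$. By Lemma~\ref{lem:support}, $w=0$. Since $w=D(\tilde g-g)$, the proof is complete.
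\end{proof}

\begin{remark}
Two ingredients have precedents. The exponent on the right of \eqref{eq:tilt} is a spatial analogue of the multiplicative transformation of pathwise filtering \citep{Davis}. Diffusion coefficients are used to restrict changes of latent coordinates, as in Step 1, by \citet{HPFT} and \citet{WWLGZ} for finite-dimensional latent equations.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Constants in this proof depend only on $L$. We write $\|\cdot\|_q$ for the $L^q(\Prob)$-norm of a real or $L^2(\T)$-valued variable.

\medskip\noindent\emph{The kernels.}
Put $\ell_k\coloneqq\min(\tau,1/\lambda_k)$, so that $\sum_k\ell_k^n\le C\tau^{n-1/2}$ for $n=1,2,3$. On $[0,2\tau]$,
\begin{equation}\label{eq:kernels}
 \int|u_k|\,ds+\int u_k^2\,ds+\sup|q_k|\le C\ell_k,\qquad\int|q_k|\,ds\le C\ell_k^2 .
\end{equation}
Since $u_k=q_k'+\lambda_kq_k$, scaling gives
\[
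 \int_0^{2\tau}u_kq_k\,ds=\lambda_k\int_0^{2\tau}q_k^2\,ds+\tfrac12q_k(2\tau)^2=\tau^2\kappa_0(\lambda_k\tau)
\]
for a continuous function $\kappa_0\ge0$ that is positive on $(0,\infty)$. For large $T$, the number of indices with $\lambda_k\tau\in[1,4]$ is of order $\tau^{-1/2}$. With $\omega\coloneqq2\sum_ku_kq_k$ we conclude that
\begin{equation}\label{eq:kappa}
 C^{-1}\tau^{3/2}\le\kappa=\int_0^{2\tau}\omega\,ds\le\int_0^{2\tau}|\omega|\,ds\le C\tau^{3/2}.
\end{equation}

\medskip\noindent\emph{Time increments.}
The operator $\mathcal A\coloneqq\operatorname{diag}(-\Delta,(\Lambda_j-D_j\Delta)_j)$ is self-adjoint and non-negative. Hence $(e^{-\tau\mathcal A}-1)e^{-r\mathcal A}$ has norm at most $\min(1,\tau/r)$. By (c), the drift part of $U_{t+\tau}-U_t$ in Duhamel's formula has $\|\cdot\|_4$-norm at most $C\tau(1+\log(T/\tau))\le C\tau^{1/4}$ for $t\le T$. The noise part is Gaussian, with second moment at most
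\[
 C\sum_k\ell_k+C\sum_j\sigma_j^2\sum_k\min\Bigl(\tau,\frac1{D_j\lambda_k}\Bigr)\le C\tau^{1/2}.
\]
Since $f$ is Lipschitz, we obtain
\begin{equation}\label{eq:incr}
 \|F_{t+\tau}-F_t\|_4\le C\tau^{1/4},\qquad t\le T .
\end{equation}

\medskip\noindent\emph{Decomposition.}
By the mild equation, $X_{t+2\tau}-(1+S_\tau)X_{t+\tau}+S_\tau X_t=\Xi_t+H_t$, where
\begin{align*}
 \Xi_t&\coloneqq\sum_k\eta_ke_k,\qquad\eta_k\coloneqq\int_0^{2\tau}u_k(s)\,dW^X_{t+s}(e_k),\\
 H_t&\coloneqq\sum_ke_k\int_0^{2\tau}u_k(s)\langle F_{t+s},e_k\rangle ds=\int_0^\tau S_{\tau-s}(F_{t+\tau+s}-F_{t+s})\,ds .
\end{align*}
The Gaussian field $\Xi_t$ is independent of $\cF_t$, and $\E\|\Xi_t\|^2=v$. From \eqref{eq:kernels} and \eqref{eq:incr},
\begin{equation}\label{eq:sizes}
 \operatorname{Var}\bigl(\|\Xi_t\|^2\bigr)\le C\tau^{3/2},\qquad\|\Xi_t\|_4\le C\tau^{1/4},\qquad\|H_t\|_4\le C\tau^{5/4}.
\end{equation}

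\medskip\noindent\emph{The cross term.}
Add the forcing $\varepsilon u_k(s)e_k\,ds$ to $dW^X_{t+s}$ for $s\in[0,2\tau]$, and mark the perturbed objects with $\varepsilon$. Write
\[
 U^\varepsilon_{t+s}-U_{t+s}=\varepsilon\bigl(q_k(s)e_k,0\bigr)+r^\varepsilon_s .
\]
Duhamel's formula and (b) give $\|r_s^\varepsilon\|\le2L\int_0^s(\varepsilon|q_k|+\|r^\varepsilon\|)$, so $\|r_s^\varepsilon\|\le C\varepsilon\ell_k^2$ by Gronwall's inequality. The Cameron--Martin formula reads
\[
 \E\bigl[\langle H^\varepsilon_t,e_k\rangle\bigm|\cF_t\bigr]=\E\Bigl[\langle H_t,e_k\rangle\exp\Bigl(\varepsilon\eta_k-\frac{\varepsilon^2}2\int u_k^2\,ds\Bigr)\Bigm|\cF_t\Bigr].
\]
Subtract the value at $\varepsilon=0$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Since $f$ is $C^1$ and Lipschitz,
\[
 \E\bigl[\eta_k\langle H_t,e_k\rangle\bigm|\cF_t\bigr]=\E\Bigl[\int_0^{2\tau}u_k(s)q_k(s)\bigl\langle\partial_xf(U_{t+s}),e_k^2\bigr\rangle ds\Bigm|\cF_t\Bigr]+O(\ell_k^3),
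\]
with a deterministic error bound. We sum over $k$, using $e_k^2+e_{-k}^2=2$. With $\bar a_s\coloneqq\int_\T\partial_xf(U_s)\,dz$, the variable
\[
 \zeta_t\coloneqq\|\Xi_t\|^2-v+2\langle\Xi_t,H_t\rangle-\int_0^{2\tau}\omega(s)\bar a_{t+s}\,ds
\]
therefore satisfies $|\E[\zeta_t\mid\cF_t]|\le C\tau^{5/2}$. By \eqref{eq:kappa} and \eqref{eq:sizes}, also $\E[\zeta_t^2]\le C\tau^{3/2}$.

\medskip\noindent\emph{The upper bound.}
The variables $\zeta_t-\E[\zeta_t\mid\cF_t]$ are $\cF_{t+2\tau}$-measurable, so they are uncorrelated at lags of at least $2\tau$. With $T'\coloneqq T-2\tau$, this gives
\[
 \Bigl\|\frac1{T'}\int_0^{T'}\bigl(\zeta_t+\|H_t\|^2\bigr)dt\Bigr\|_2\le C\bigl(\tau^{5/4}T^{-1/2}+\tau^{5/2}\bigr).
\]
Moreover, $|\frac1{T'}\int_0^{T'}\bar a_{t+s}\,dt-a_T|\le C\tau/T$ for $s\in[0,2\tau]$. Dividing by $\kappa$ and using \eqref{eq:kappa}, we arrive at
\[
 \|\hat a_T-a_T\|_2\le C\bigl(\tau^{-1/4}T^{-1/2}+\tau\bigr)\le CT^{-2/5}.
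\]

\medskip\noindent\emph{The lower bound.}
Let $\Lambda\coloneqq T^{2/5}\ge4$. For $b\in\{1,2\}$ take $m=1$, $D=\sigma=1$ and
\[
 f(x,y)=(b/\Lambda-1)x-y,\qquad g(x,y)=bx-\Lambda y .
\]
The two values of $a_T$ differ by $1/\Lambda$. By It\^o's formula, $V_k\coloneqq\E[b\langle X_t,e_k\rangle^2+\langle Y_t,e_k\rangle^2]$ satisfies $V_k'\le-(2\lambda_k+1)V_k+3$. Hence $\E\|U_t\|^2$ is bounded by an absolute constant. Since $U$ is Gaussian, both systems belong to $\mathcal C(L_0)$ for an absolute $L_0$.

Put $Z^Y_t\coloneqq\int_0^te^{(t-s)(\Delta-\Lambda)}dW^Y_s$. Solving for $Y$ gives $F_t=-X_t-Z^Y_t+b\,\mathcal E_t$, where
\[
 \mathcal E_t\coloneqq\frac{X_t}\Lambda-\int_0^te^{(t-s)(\Delta-\Lambda)}X_s\,ds
 =\frac1\Lambda\int_0^te^{(t-s)(\Delta-\Lambda)}\bigl(F_s\,ds+dW^X_s\bigr).
\]
The second equality follows from It\^o's formula in each Fourier mode. Thus
\[
 \E\|\mathcal E_t\|^2\le C\Lambda^{-2}\Bigl(\Lambda^{-2}+\sum_k\frac1{\lambda_k+\Lambda}\Bigr)\le C\Lambda^{-5/2}.
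\]
As functionals of $(X,W^Y)$, the two drifts of $X$ differ by $\mathcal E$. By Girsanov's theorem, the Kullback--Leibler divergence between the two laws of $(X,W^Y)$ on $[0,T]$ is $\frac12\E\int_0^T\|\mathcal E_t\|^2dt\le CT\Lambda^{-5/2}=C$. The divergence between the laws of $X$ is no larger. Every test between the two systems therefore has a maximal error probability of at least $e^{-C}/4$ \citep[Theorem 2.2]{Tsybakov}. So under one of them, any estimator misses $a_T$ by at least $1/(2\Lambda)$ with that probability.
\end{proof}

\section{Perspectives}\label{sec:persp}

Theorem~\ref{thm:ident} verifies, for two species, the identifiability that likelihood methods have to assume. It is a qualitative result. We have not proved stability estimates or convergence rates for $(f,g,D)$, and Theorem~\ref{thm:rate} concerns only one functional. The weights in \eqref{eq:tilt} have very large variance, so they are not meant as a practical estimator.

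For several hidden species, Theorem~\ref{thm:field} still holds. Step 2 above, however, uses that the two hidden generators have proportional second-order parts, which fails when the hidden diffusivities differ among themselves. A full classification in that case is open. Theorem~\ref{thm:ident} also leaves out hidden species without noise or without diffusion, which occur in dormancy models, as well as correlated or multiplicative noise.

\appendix
\section{Appendix}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
Put $Z^*\coloneqq\sup_{s\le\tau}\|Z_s\|_\infty$. Let $V$ be a component of $U-Z$, with diffusivity $d$ and reaction field $B$, so that $V_t=S_{dt}V_0+\int_0^tS_{d(t-s)}B_s\,ds$. For smooth convex $\phi$,
\[
 \phi(V_t)\le S_{dt}\phi(V_0)+\int_0^tS_{d(t-s)}\bigl[\phi'(V_s)B_s\bigr]ds .
\]
For smooth $V_0$ and $B$ this follows from $(\partial_t-d\Delta)\phi(V)\le\phi'(V)B$. It extends to continuous data by uniform approximation. Choose $\phi$ even and zero on $[-Z^*,Z^*]$, with $|\phi'|\le1$ and $\phi(r)\ge|r|-Z^*-1$. Where $\phi'(V_s)\ne0$, it has the sign of the corresponding component of $U_s$. So $\phi'(V_s)B_s\le C(1+\|U_s\|_\infty)$ by Assumption~\ref{ass}. Summing over the components gives
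\[
 \|U_t\|_\infty\le C\bigl(1+\|U_0\|_\infty+Z^*\bigr)+C\int_0^t\|U_s\|_\infty\,ds,
\]
and Gronwall's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:qv}]
Write $U_t=Z+V$, where $Z$ is the stochastic convolution over $[t-1,t]$. We have $\|\partial_zS_s\|_{L^2\to L^2}\le Cs^{-1/2}$, and the reaction fields have moments of all orders. Hence so does $\|\partial_zV\|$. Since $h^{-1}\|\delta_hV\|^2\le h\|\partial_zV\|^2$, the field $V$ is negligible.

The components of $Z$ are independent. For a component with diffusivity $d$ and noise level $\varsigma$, the Fourier coefficients with $k\ne0$ are independent with variances $\varsigma^2(1-e^{-2d\lambda_k})/(2d\lambda_k)$. The corresponding variances for a Brownian bridge with its spatial mean removed are $1/\lambda_k$. Up to a smooth Gaussian field, $Z$ is therefore $\Gamma^{1/2}$ times a vector of independent Brownian bridges.

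This gives the moment bounds. For the bridges, $h^{-1}\int\psi\,\delta_hZ\,\delta_hZ^\top dz$ has mean tending to $\Gamma\int\psi\,dz$ and variance $O(h)$. Apply the Borel--Cantelli lemma along $h=2^{-n}$ to a countable dense set of $\psi$ containing the constant $1$. Almost surely, the measures $h^{-1}\delta_hU_t\,\delta_hU_t^\top dz$ then have bounded total variation and converge weakly to $\Gamma\,dz$. On this event the claim follows from the expansion $\delta_h[\varphi_i(U_t)]=\nabla\varphi_i(U_t)^\top\delta_hU_t+o(|\delta_hU_t|)$, which is uniform on $\operatorname{supp}\psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
By stationarity, take $t=1$. Let $U^0$ be the solution with $f=g=0$ and initial value $U_0$. Up to the first time that $\|U_s\|_\infty\ge R$, the reaction fields are bounded, and Girsanov's theorem removes them by an equivalent change of measure. For each Borel set $A\subset C(\T;\R^2)$, the probabilities
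\[
 \Prob\Bigl(U_1\in A,\ \sup_{s\le1}\|U_s\|_\infty<R\Bigr)\qquad\text{and}\qquad
 \Prob\Bigl(U^0_1\in A,\ \sup_{s\le1}\|U^0_s\|_\infty<R\Bigr)
\]
therefore vanish together. Letting $R\to\infty$ shows that $U_1$ and $U_1^0$ have equivalent laws. Now $U_1^0$ is the sum of $(S_1X_0,S_DY_0)$ and an independent centred Gaussian field $Z$. By the variances in the preceding proof, the Cameron--Martin space of $Z$ is $H^1(\T;\R^2)$. This space contains $(S_1X_0,S_DY_0)$ and is dense in $C(\T;\R^2)$. So the law of $U_1^0$ is equivalent to that of $Z$, which has full support.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tilt}]
Define $d\Q_\tau\coloneqq\exp\bigl(W^X_\tau(\psi)/\tau-\|\psi\|^2/(2\tau)\bigr)d\Prob$. By \eqref{eq:xi}, the expectation on the left of \eqref{eq:tilt} equals
\[
 \E_{\Q_\tau}\bigl[G\,\mathbf 1_{\Omega_\tau}e^{I_\tau}\bigr],\qquad I_\tau\coloneqq\frac1\tau\int_0^\tau\langle F_s,\psi\rangle ds .
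\]
The measures $\Q_\tau$ and $\Prob$ agree on $\cF_0$. Under $\Q_\tau$, the processes $W^X_s-s\psi/\tau$ and $W^{Y,j}_s$ on $[0,\tau]$ are cylindrical Brownian motions independent of $\cF_0$. Let $Z$ be their stochastic convolution and $Z_\tau^*\coloneqq\sup_{s\le\tau}\|Z_s\|_\infty$. Then $Z^*_\tau\to0$ in $\Q_\tau$-probability. By Fernique's theorem, its exponential moments are bounded uniformly in $\tau\le1$. We have
\begin{equation}\label{eq:kick}
 X_s=S_sX_0+\int_0^sS_{s-r}F_r\,dr+Z^X_s+\frac1\tau\int_0^sS_r\psi\,dr,\qquad s\le\tau,
\end{equation}
and the equations for $Y$ are unchanged. The last term of \eqref{eq:kick} is bounded by one, so Lemma~\ref{lem:apriori} gives
\begin{equation}\label{eq:Ustar}
 \sup_{s\le\tau}\|U_s\|_\infty\le C\bigl(1+\|U_0\|_\infty+Z_\tau^*\bigr).
\end{equation}
The reaction fields on $[0,\tau]$ are thus bounded in $\Q_\tau$-probability, and their Duhamel integrals tend to zero. The heat semigroup is strongly continuous on $C(\T)$. Therefore
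\[
 \sup_{s\le\tau}\Bigl(\bigl\|X_s-X_0-\tfrac s\tau\psi\bigr\|_\infty+\|Y_s-Y_0\|_\infty\Bigr)\longrightarrow0\qquad\text{in }\Q_\tau\text{-probability}.
\]
It follows that $\Q_\tau(G\neq0,\ \Omega_\tau^c)\to0$ and that $I_\tau-I\to0$ in $\Q_\tau$-probability, where
\[
 I\coloneqq\int_0^1\langle f(X_0+s\psi,Y_0),\psi\rangle ds=\int_J\int_0^{\psi(z)}f\bigl(X_0(z)+x,Y_0(z)\bigr)\,dx\,dz .
\]

It remains to check uniform integrability. For bounded $x$, the function $f$ grows at most linearly in $y$. Together with \eqref{eq:Ustar}, this bounds both $|I_\tau|$ on $\Omega_\tau$ and $|I|$ on $\{G\ne0\}$ by
\[
 C_R\,\varepsilon_R\bigl(1+\|U_0\|_\infty+Z^*_\tau\bigr).
\]
For $I$ the term $Z^*_\tau$ is not needed, and $\psi$ need only be measurable. Choose $\varepsilon_R\le1$ with $2C_R\varepsilon_R\le c_0$. This gives the integrable bound asserted in the proposition. It also shows that $G\mathbf 1_{\Omega_\tau}e^{I_\tau}-Ge^{I}$ is bounded in $L^2(\Q_\tau)$. This difference tends to zero in $\Q_\tau$-probability, so its expectation tends to zero. Finally, $\E_{\Q_\tau}[Ge^I]=\E[Ge^I]$ because $Ge^I$ is $\cF_0$-measurable.
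\end{proof}

\begin{thebibliography}{99}

\bibitem[Altmeyer et al.(2022)]{ABJR}
R.~Altmeyer, T.~Bretschneider, J.~Jan\'ak and M.~Rei\ss. Parameter estimation in an SPDE model for cell repolarization. \emph{SIAM/ASA J. Uncertain. Quantif.} 10, 179--199, 2022.

\bibitem[Altmeyer and Rei\ss(2021)]{AR}
R.~Altmeyer and M.~Rei\ss. Nonparametric estimation for linear SPDEs from local measurements. \emph{Ann. Appl. Probab.} 31, 1--38, 2021.

\bibitem[Browning et al.(2024)]{BTFB}
A.~P. Browning, M.~Ta\c{s}c\u{a}, C.~Falc\'o and R.~E. Baker. Structural identifiability analysis of linear reaction--advection--diffusion processes in mathematical biology. \emph{Proc. R. Soc. A} 480, 2024.

\bibitem[Da Prato and Zabczyk(1996)]{DZ96}
G.~Da Prato and J.~Zabczyk. \emph{Ergodicity for Infinite Dimensional Systems}. Cambridge University Press, 1996.

\bibitem[Da Prato and Zabczyk(2014)]{DZ14}
G.~Da Prato and J.~Zabczyk. \emph{Stochastic Equations in Infinite Dimensions}, 2nd edition. Cambridge University Press, 2014.

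\bibitem[Davis(1980)]{Davis}
M.~H.~A. Davis. On a multiplicative functional transformation arising in nonlinear filtering theory. \emph{Z. Wahrsch. Verw. Gebiete} 54, 125--139, 1980.

\bibitem[Gassiat et al.(2020)]{GLL}
\'E.~Gassiat, S.~Le Corff and L.~Leh\'ericy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. \emph{J. Mach. Learn. Res.} 21, 2020.

\bibitem[Gaudlitz and G\"okalp(2026)]{GG}
S.~Gaudlitz and H.~M. G\"okalp. Parameter estimation in a fully coupled partially observed Ornstein--Uhlenbeck process. arXiv:2606.30443, 2026.

\bibitem[Gaudlitz and Rei\ss(2023)]{GR}
S.~Gaudlitz and M.~Rei\ss. Estimation for the reaction term in semi-linear SPDEs under small diffusivity. \emph{Bernoulli} 29, 3033--3058, 2023.

\bibitem[Hasan et al.(2020)]{HPFT}
A.~Hasan, J.~M. Pereira, S.~Farsiu and V.~Tarokh. Identifying latent stochastic differential equations. arXiv:2007.06075, 2020.

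\bibitem[Hildebrandt and Trabs(2023)]{HT}
F.~Hildebrandt and M.~Trabs. Nonparametric calibration for stochastic reaction--diffusion equations based on discrete observations. \emph{Stochastic Process. Appl.} 162, 171--217, 2023.

\bibitem[Hu and Shum(2012)]{HS}
Y.~Hu and M.~Shum. Nonparametric identification of dynamic models with unobserved state variables. \emph{J. Econometrics} 171, 32--44, 2012.

\bibitem[Huebner and Rozovskii(1995)]{HR}
M.~Huebner and B.~L. Rozovskii. On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDEs. \emph{Probab. Theory Related Fields} 103, 143--163, 1995.

\bibitem[Lindquist and Picci(2015)]{LP}
A.~Lindquist and G.~Picci. \emph{Linear Stochastic Systems}. Springer, 2015.

\bibitem[Pasemann et al.(2021)]{PFABS}
G.~Pasemann, S.~Flemming, S.~Alonso, C.~Beta and W.~Stannat. Diffusivity estimation for activator--inhibitor models: theory and application to intracellular dynamics of the actin cytoskeleton. \emph{J. Nonlinear Sci.} 31, 59, 2021.

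\bibitem[Posp\'{\i}\v{s}il and Tribe(2007)]{PT}
J.~Posp\'{\i}\v{s}il and R.~Tribe. Parameter estimates and exact variations for stochastic heat equations driven by space-time white noise. \emph{Stoch. Anal. Appl.} 25, 593--611, 2007.

\bibitem[Schlicke(2026)]{Schlicke}
P.~Schlicke. Identifiability of a linear dynamical reaction-diffusion system with directed interactions from the second-order statistics of a single snapshot. arXiv:2610.07341, 2026.

\bibitem[Tsybakov(2009)]{Tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wang et al.(2026)]{WWLGZ}
Y.~Wang, W.~Wang, H.~Li, M.~Gong and K.~Zhang. Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228, 2026.

\bibitem[Zhou et al.(2026)]{ZCZ}
H.~Zhou, Y.~Cao and Y.~Zhao. Physics-guided curriculum learning for the identification of reaction-diffusion dynamics from partial observations. arXiv:2601.17382, 2026.

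\end{thebibliography}

\end{document}
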